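\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{A dimension-free inverse Littlewood-Offord theorem for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subseteq\R^d$ be the unit ball of a quasi-norm, let $v_1,\dots,v_n\in\R^d$, and let $\eta_1,\dots,\eta_n$ be i.i.d.\ random variables satisfying a standard anti-concentration condition. Suppose that $k$ is large and
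\[
\rho=\sup_{x\in\R^d}\p\Bigg(\sum_{j=1}^n\eta_jv_j\in x+RK\Bigg)\ge k^{-A}.
\]
We prove that all but $k$ of the vectors are within $K$-distance $O(R)$ of a proper generalised arithmetic progression of rank $r\le 2A$ and cardinality $O(k^{-r/2}/\rho)$. The implied constants and the threshold for $k$ depend only on $A$, on the anti-concentration constant and on the constant in the quasi-triangle inequality. In contrast with the theorems of Nguyen and Vu and of Friedland, Giladi and Gu\'edon, nothing depends on the dimension. Under a cotype assumption we also obtain finer approximations, by larger progressions.
\end{abstract}


\maketitle

\section{Introduction}
\subsection{Background}
Throughout, $K\subseteq\R^d$ is a compact, centrally symmetric, star-shaped set with the origin in its interior. Its gauge $\|\cdot\|_K$ is a quasi-norm, and we fix $C_K\ge1$ such that
\[
\|x+y\|_K\le C_K\big(\|x\|_K+\|y\|_K\big),\qquad x,y\in\R^d .
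\]
For a random vector $X$ and $R>0$, put $\rho_R^K(X)=\sup_{x}\p(X\in x+RK)$. We are interested in the sum
\[
X_V=\sum_{j=1}^n\eta_jv_j ,
\]
where $V=(v_1,\dots,v_n)$ is a sequence in $\R^d$, possibly with repetitions, and the $\eta_j$ are i.i.d.\ real random variables. As in~\cite{NV11,FGG15}, we always assume that for some $C_\eta\ge1$,
\begin{align}\label{assume eta}
\p\big(1\le|\eta_1-\eta_2|\le C_\eta\big)\ge\frac12 .
\end{align}
Random signs satisfy~\eqref{assume eta} with $C_\eta=2$.

For random signs and vectors of length greater than $R$, Erd\H os~\cite{Erd45} showed that the small ball probability on the line is $O(n^{-1/2})$. Kleitman~\cite{Kle70} proved that the same bound holds in every normed space, whatever its dimension. The inverse theory, initiated by Tao and Vu~\cite{TV09}, describes those $V$ for which the probability is only polynomially small. For Euclidean balls, Nguyen and Vu~\cite{NV11} showed that most of $V$ is then close to a small generalised arithmetic progression, and Tao and Vu~\cite{TV12} found the order of probability which forces most of $V$ to be close to a hyperplane. Friedland, Giladi and Gu\'edon~\cite{FGG15} extended both results to quasi-norms, by means of an Esseen type inequality from~\cite{FGG14}.

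Unlike Kleitman's theorem, these are results about a fixed dimension. The rank of the progression is at least $d$, the constants depend on $d$, and $n$ has to be large in terms of $d$. This leads to the following question.

\medskip
\begin{center}
\emph{Does the optimal inverse theorem hold uniformly in the dimension and in the body $K$?}
\end{center}
\medskip

We show that it does, when the approximation is made at the scale $R$ and $C_K$ is bounded. The main step is to replace $V$ by a sequence in a subspace of bounded dimension, with a loss small enough that the final bound on the progression is affected only by a constant factor. Esseen's inequality is of no use for this step, since its constants are exponential in $d$. Nor can one simply project, because for non-convex $K$ the norms of the projections onto a line may be arbitrarily large. We argue instead with covering numbers and entropy.

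The results are stated in Sections~\ref{sec sub} and~\ref{sec gap}. Section~\ref{sec compare} compares them with earlier work and gives examples which limit further improvement. The reduction of the dimension is proved in Section~\ref{sec proof red}, and the theorems in Section~\ref{sec proof gap}.

\subsection*{Notations}
We write $\dist_K(v,S)=\inf_{s\in S}\|v-s\|_K$. The unit ball of $\ell_q^d$ is $B_q^d$, a Euclidean norm is denoted by $|\cdot|_2$, and $\|y\|_\T$ is the distance from $y\in\R$ to $\Z$. The letters $C,c$ stand for positive constants, which may change from line to line and depend only on the parameters listed in the statement at hand. Constants called $C_0$ depend only on $C_K$.

Define $p\in(0,1]$ by $(2C_K)^p=2$. By the Aoki-Rolewicz theorem (see~\cite{KPR84}), there is a quasi-norm $\|\cdot\|$ such that
\begin{align}\label{AR}
\|x+y\|^p\le\|x\|^p+\|y\|^p,\qquad \|x\|\le\|x\|_K\le C_0\|x\| .
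\end{align}
By the theorems of Carath\'eodory and John, every subspace $E$ has a Euclidean norm with
\begin{align}\label{John}
\|x\|\le|x|_2\le C(\dim E,p)\,\|x\|,\qquad x\in E.
\end{align}

We let $\sigma_1,\dots,\sigma_n$ be independent random signs. Let $\nu$ be the law of $|\eta_1-\eta_2|$ conditioned to lie in $[1,C_\eta]$. For $t\in[0,1]$, a \emph{$t$-weight} is a random vector $b\in\R^n$, independent of the signs, whose coordinates are i.i.d.\ with law $(1-t)\delta_0+t\nu$. Finally, $\zeta_1^t,\dots,\zeta_n^t$ are i.i.d.\ variables which equal $1$ and $-1$ with probability $t/2$ each, and vanish otherwise.

\section{Statement of the main results}
\subsection{Concentration near a subspace}\label{sec sub}

Our main tool splits most of the $v_j$ into a low-dimensional part, which retains the concentration, and an error whose sparse random sums are bounded.

\begin{prop}\label{prop red}
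Let $A>0$, $0<\eps\le1/2$ and $\gamma=16(A+1)/(p\eps)$. There is $C=C(A,\eps,C_K,C_\eta)$ with the following property. If $k\ge C$ and $\rho=\rho_R^K(X_V)\ge k^{-A}$, then there are a subspace $E$ with $\dim E\le C$, a set $J$ of at least $n-2k^\eps$ indices, and decompositions $v_j=u_j+w_j$ with $u_j\in E$, $j\in J$, such that:
\begin{enumerate}
\item\label{red 1} We have $\|w_j\|_K\le C_0R$ for $j\in J$, and for every $1\le q<\infty$, with $s=k^{-\eps}$,
\begin{align}\label{moment}
\Big(\E\Big\|\sum_{j\in J}\zeta_j^{s}w_j\Big\|_K^q\Big)^{1/q}\le C(q,C_K,C_\eta)\,R .
\end{align}
\item\label{red 2} For some $\theta\in[1,k^{p\eps/16}]$ and $\lambda\in[1/(C\theta),1/2]$, a $\lambda$-weight $b$ satisfies
\[
\E_b\,\rho^K_{C\theta^{1/p}R}\Big(\sum_{j\in J}\sigma_jb_ju_j\Big)\ge\frac{\theta^\gamma\rho}4 ,
\]
where the small ball probability is taken over the signs only.
\end{enumerate}
\end{prop}

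In Part~\ref{red 2} the radius has grown and the sum has been thinned out, both by powers of $\theta$. The gain $\theta^\gamma$ will compensate for this. A first consequence is the following.

\begin{thm}\label{thm sub}
For every integer $\ell\ge0$ there is $C=C(\ell,C_K,C_\eta)$ such that, if $k\ge1$ and
\[
\rho_R^K(X_V)\ge Ck^{-(\ell+1)/2},
\]
then some subspace $E$ of dimension at most $\ell$ satisfies $\dist_K(v_j,E)\le C_0R$ for at least $n-k$ indices $j$.
\end{thm}

\subsection{Approximation by an arithmetic progression}\label{sec gap}

\begin{defin}
A (symmetric) \emph{generalised arithmetic progression}, or GAP, of rank $r$ is a set
\[
Q=\Big\{\sum_{i=1}^rx_ig_i~\Big|~x_i\in\Z,\ |x_i|\le L_i\Big\},
\]
given by generators $g_i\in\R^d$ and positive integers $L_i$. It is \emph{proper} if $|Q|=\prod_i(2L_i+1)$. The GAP of rank $0$ is $\{0\}$.
\end{defin}

The next theorem is the main result of the paper.

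\begin{thm}\label{thm gap}
For every $A>0$ there is $C=C(A,C_K,C_\eta)$ with the following property. Let $d$ and $n$ be arbitrary, let $k\ge C$, and assume that
\[
\rho=\rho_R^K(X_V)\ge k^{-A}.
\]
Then there is a proper GAP $Q\subseteq\R^d$ such that:
\begin{enumerate}
\item {\bf Rank and cardinality:} $Q$ has rank $r\le2A$, and $|Q|\le Ck^{-r/2}/\rho$.
\item {\bf Approximation:} $\dist_K(v_j,Q)\le C_0R$ for at least $n-k$ indices $j$.
\item\label{gap 3} {\bf Size of the elements:} Every $x\in Q$, and in particular every generator, satisfies
\[
\|x\|_K\le C\big(R+\max_j\|v_j\|_K\big).
\]
\end{enumerate}
\end{thm}

The approximation can be refined when the geometry of $K$ allows it. Recall that $\|\cdot\|_K$ has \emph{cotype} $q\in[2,\infty)$ with constant $T$ if $\sum_j\|x_j\|_K^q\le T^q\,\E\|\sum_j\sigma_jx_j\|_K^q$ for all finite sequences $(x_j)$. For $0<q<\infty$, the space $\ell_q^d$ has cotype $\max\{q,2\}$ with a constant independent of $d$.

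\begin{thm}\label{thm cotype}
Suppose that $\|\cdot\|_K$ has cotype $q$ with constant $T$. Let $A>0$ and $0<\eps\le1/q$. There is $C=C(A,\eps,q,T,C_K,C_\eta)$ with the following property. If $k\ge C$, $\rho=\rho_R^K(X_V)\ge k^{-A}$ and $k^{-1/q+\eps}\le\beta\le1$, then there is a proper GAP $Q$ of rank $r\le2A/\eps+1$ such that
\[
|Q|\le\frac{C}{\rho\,(\beta\sqrt k)^{r}},
\]
and $\dist_K(v_j,Q)\le C\beta R$ for at least $n-k$ indices $j$. Part~\ref{gap 3} of Theorem~\ref{thm gap} also holds.
\end{thm}

If the constants may depend on $d$, one can go down to $\beta=k^{-1/2}$.

\begin{thm}\label{thm fixed}
For every $A>0$ there is $C=C(A,d,C_K,C_\eta)$ with the following property. If $k\ge C$, $\rho=\rho_R^K(X_V)\ge k^{-A}$ and $k^{-1/2}\le\beta\le1$, then there is a proper GAP $Q$ of rank $r\le C$ such that
\[
|Q|\le C\,\frac{k^{-r/2}\beta^{-\min\{r,d\}}}{\rho},
\]
and $\dist_K(v_j,Q)\le C\beta R$ for at least $n-k$ indices $j$. Every $x\in Q$ satisfies $\|x\|_K\le C(\beta R+\max_j\|v_j\|_K)$.
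\end{thm}

\subsection{Comparison with previous results}\label{sec compare}

The closest results are~\cite[Theorem~2.9]{NV11} and its extension~\cite[Theorem~2.2]{FGG15}. They assume that $\rho\ge n^{-A}$ and $n^\eps\le k\le n$, which implies our hypothesis with $A/\eps$ in place of $A$. They give a GAP of rank $r\ge d$ and cardinality $O(k^{(d-r)/2}/\rho)$, with an error of order $R/\sqrt k$ times a power of $\log n$, and with constants depending on $d$. Theorem~\ref{thm fixed} with $\beta=k^{-1/2}$ gives this cardinality without the logarithm in the error. It also removes from the bound on the generators in~\cite{FGG15} a power of $C_K$ whose exponent grows with $k$. Theorems~\ref{thm gap} and~\ref{thm cotype} remove the dimension altogether. The earlier theorems also assert that a dilate of $Q$ contains a $d$-dimensional discrete cube. This forces $r\ge d$, and we do not retain it.

At the scale $R$, \cite[Corollary~2.10]{NV11} gives the cardinality $\max\{O(k^{-1/2}/\rho),1\}$ in a fixed dimension. G\"otze and Zaitsev~\cite{GZ23}, using inequalities of Arak, treat intermediate scales and do not need to relate $k$ to $n$. Their multi-dimensional progressions are products of $d$ progressions on the line, one for each coordinate, so that their bounds on the rank and on the number of exceptions grow with $d$. The cardinality in Theorem~\ref{thm gap} is that of the optimal theorem for point probabilities,~\cite[Theorem~2.5]{NV11}. As in that theorem, our constants are not explicit in $A$.

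For $\ell=d-1$, Theorem~\ref{thm sub} has the threshold $k^{-d/2}$ of the hyperplane theorems in~\cite{TV12} and~\cite[Theorem~2.1]{FGG15}, though not the explicit constant of the latter. Its point is that $\ell$ may stay fixed while $d$ grows.

\begin{remark}
The following examples, in which the $\eta_j$ are random signs, show that the exponents above cannot be improved.

(a) Let $K=B_q^d$ with $2\le q\le\infty$ and $d=n=2k$. Take $v_j=e_j$ and $R=n^{1/q}$, so that $\rho=1$. By comparing volumes, a subspace of dimension $r$ is within $1/4$ of at most $6^r$ of the $e_j$. So for large $k$, a GAP of bounded rank has error at least $\frac14(2k)^{-1/q}R$. Thus the order $R$ in Theorem~\ref{thm gap} and the exponent $1/q$ in Theorem~\ref{thm cotype} are best possible.

(b) Let $K=B_2^d$, and let $V$ consist of $k+1$ copies of each of $e_1,\dots,e_d$. Every proper subspace is at distance at least $d^{-1/2}$ from some $e_i$. Since $\rho\ge c(d)k^{-d/2}$ however small $R$ is, the exponent in Theorem~\ref{thm sub} and the factor $2$ in the bound $r\le2A$ are sharp. Next, take $d>A$ and $R=k^{1/2-A/(2d)}$. For large $k$ we have $\rho\ge c(d)k^{-A/2}\ge k^{-A}$, while a GAP of rank less than $d$ has error at least $d^{-1/2}k^{-1/2+A/(2d)}R$. So even for the Euclidean norm, the error $O(R/\sqrt k)$ is incompatible with a rank independent of $d$.
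\end{remark}

\begin{remark}
If $K$ is not centrally symmetric, the theorems can be applied to $K-K$, since $K\subseteq K-K$ and one may take $C_{K-K}=2C_K$. Distances are then measured with respect to $K-K$.
\end{remark}

\section{Proof of Proposition~\ref{prop red}}\label{sec proof red}

Several known ideas enter the proof. Almost periods of convolutions are used in this spirit by Croot and Sisask~\cite{CS10}, and by Tao~\cite{Tao15}, who also passes to a scale at which a random walk grows regularly. The use of entropy to bound the effect of a translation on a random walk appears, for instance, in~\cite{BDKY15}. The difficulty here is that all periods are approximate, and their errors accumulate.

By scaling, we assume in this section that $R=1/2$. With $\|\cdot\|$ as in~\eqref{AR}, put
\[
[x]=\|x\|^p,\qquad [x]_E=\inf_{e\in E}[x-e],\qquad B(a)=\{x~|~[x]\le a\}.
\]
Then $[x-y]$ is a metric, and $[cx]=|c|^p[x]$. A \emph{ball of radius $a$} is a translate of $B(a)$. A set is \emph{$a$-separated} if $[x-y]>a$ for any two of its points.

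Fix a sequence $x=(x_1,\dots,x_n)$ in $\R^d$. For a fixed $b\in\R^n$, let $S_b(x)=\sum_j\sigma_jb_jx_j$, which is a finitely supported random vector. We write $W_t(x)$ for the same sum when $b$ is a $t$-weight, so that both $b$ and the signs are random. For a random vector $Z$, let
\[
M(Z,a)=\sup_y\p\big(Z\in y+B(a)\big),\qquad U(Z,N,a)=\inf_{\mathcal A}\p(Z\notin\mathcal A),
\]
where $\mathcal A$ runs over the unions of at most $N$ balls of radius $a$. Finally, let
\[
m_x(t,a)=\E_b\,M\big(S_b(x),a\big),\qquad b\text{ a $t$-weight}.
\]
We omit $x$ from the notation when it plays no role. If $Z$ and $Z'$ are independent, conditioning on $Z'$ gives
\begin{align}\label{mono}
M(Z+Z',a)\le M(Z,a),\qquad U(Z+Z',N,a)\ge U(Z,N,a).
\end{align}
Hence $m(t,a)$ is non-increasing in $t$ and non-decreasing in $a$. Also, $M(W_t,a)\le m(t,a)$.

If $\eta_j'$ are independent copies of the $\eta_j$, then $2\eta_j$ has the law of $\eta_j+\eta_j'+\sigma_j|\eta_j-\eta_j'|$. Condition on all the $\eta_j,\eta_j'$, and use~\eqref{mono} to delete the terms with $|\eta_j-\eta_j'|\notin[1,C_\eta]$. By~\eqref{assume eta} and the inclusion $K\subseteq B(1)$, we get
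\begin{align}\label{start}
m_v(1/2,1)\ge\rho .
\end{align}

The first lemma turns a small probability of lying in one ball into a large probability of lying in few balls.

\begin{lem}\label{lem cover}
Let $0<2s\le t\le1/2$ and $a>0$, and let $N\ge2/m(t,a)$ be an integer. If $b$ is an $s$-weight, then
\[
\E_b\,U(S_b,N,2a)\le\frac{16s}{t}\log\frac{m(t/2,a)}{m(t,a)} .
\]
\end{lem}

\begin{proof}
Let $Z,Z'$ be independent, and put $F(y)=\p(Z\in y+B(a))$. Balls of radius $a$ around the points of a $2a$-separated set are disjoint. So a maximal $2a$-separated subset of $\{F>1/N\}$ has fewer than $N$ points, and $\{F>1/N\}$ is covered by $N$ balls of radius $2a$. Thus for every $y$ we have $F(y-Z')\le1/N$ with probability at least $U(Z',N,2a)$. Since $\p(Z+Z'\in y+B(a))=\E F(y-Z')$ and $F\le M(Z,a)$, it follows that
\begin{align}\label{drop}
M(Z,a)-M(Z+Z',a)\ge U(Z',N,2a)\Big(M(Z,a)-\frac1N\Big).
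\end{align}
(If the last factor is negative, this follows from~\eqref{mono}.)

The interval $[t/2,t]$ contains at least $t/(4s)$ non-overlapping intervals of length $s$. One of them, $[t_1,t_1+s]$, therefore satisfies
\[
\log\kappa\le\frac{4s}t\log\frac{m(t/2,a)}{m(t,a)},\qquad\text{where }\kappa=\frac{m(t_1,a)}{m(t_1+s,a)} .
\]
Let $t_2=t_1/(1-s)$, and note that $t_2\le t_1+s$. Take a $t_2$-weight independent of $b$, and let $b'$ be obtained from it by erasing the coordinates in the support of $b$. Then $b'$ is a $t_1$-weight and $b+b'$ is a $(t_1+s)$-weight. Moreover, by~\eqref{mono},
\[
\E\big(M(S_{b'},a)\,\big|\,b\big)\ge m(t_2,a)\ge m(t_1+s,a)\ge\frac2N .
\]
Apply~\eqref{drop} to $Z=S_{b'}$ and $Z'=S_b$, and average first over $b'$ and then over $b$. This gives
\[
m(t_1,a)-m(t_1+s,a)\ge\frac12\,m(t_1+s,a)\,\E_b\,U(S_b,N,2a).
\]
Hence $\E_b\,U(S_b,N,2a)\le\min\{1,2(\kappa-1)\}\le4\log\kappa$.
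\end{proof}

For a finitely supported $Z$ and $y\in\R^d$, define
\[
\Delta_a(Z;y)=\min\p\big([Z'+y-Z'']>a\big),
\]
where the minimum is over all couplings $(Z',Z'')$ of two copies of $Z$. This quantity is even in $y$ and vanishes at $y=0$. It does not increase when an independent vector is added to $Z$. By gluing two couplings we see that
\begin{align}\label{subadd}
\Delta_{a+a'}(Z;y+y')\le\Delta_a(Z;y)+\Delta_{a'}(Z;y').
\end{align}
The next lemma says that a sparse random sum is usually an approximate period of a denser one.

\begin{lem}\label{lem period}
Let $0<2s\le t\le1/2$, $0<4\lambda\le s$ and $a>0$. Put
\[
H=\log\frac{8\,m(s/2,2a)}{m(t,a)} .
\]
If $b$ is an $s$-weight and $W_\lambda$ is independent of $b$, then
\[
\E\,\Delta_{4a}(S_b;2W_\lambda)\le\frac{16Hs}{t}+4\sqrt{\frac{H\lambda}{s}} .
\]
\end{lem}

\begin{proof}
Let $L=\lfloor s/(4\lambda)\rfloor\ge s/(8\lambda)$ and $N=\lceil2/m(t,a)\rceil\le3/m(t,a)$. Split the support of an $s$-weight at random, so as to write it as a sum $b^0+b^1+\dots+b^L$ of disjointly supported weights: each index independently goes to $b^l$ with probability $2\lambda$ for $1\le l\le L$, and to $b^0$ with probability $s-2\lambda L\ge s/2$.

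For the moment, fix these weights. The vectors $Y_l=S_{b^l}$ are then independent. Let $Z$ be their sum, and choose $N$ balls of radius $2a$ which attain $U(Z,N,2a)$. Let $\pi(z)\in\{1,\dots,N\}$ be the index of the first ball containing $z$, with $\pi(z)=0$ if there is none. Consider the probability measure which gives mass $1/2$ to $0$ and mass $1/(2N)$ to each other index. Given $Y_1,\dots,Y_L$, the law of $\pi(Z)$ has density at most $2+2NM(Y_0,2a)$ with respect to it. Mutual information is at most the mean relative entropy of the conditional law with respect to any fixed probability measure. Using also the independence of the $Y_l$, we obtain
\begin{align}\label{info}
\sum_{l=1}^LI\big(\pi(Z);Y_l\big)\le I\big(\pi(Z);Y_1,\dots,Y_L\big)\le\log\big(2+2NM(Y_0,2a)\big).
\end{align}

Let $Z_l=Z-Y_l$, and let $y,y'$ be two values of $Y_l$. Lift an optimal coupling of $\pi(Z_l+y)$ and $\pi(Z_l+y')$ to a coupling of two copies of $Z_l$. Points with the same non-zero index are at distance at most $4a$, and so
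\[
\Delta_{4a}(Z_l;y-y')\le d_{TV}\big(\pi(Z_l+y),\pi(Z_l+y')\big)+\p\big(\pi(Z_l+y)=0\big).
\]
Now let $y,y'$ be independent copies $Y_l',Y_l''$ of $Y_l$. The last term has mean $U(Z,N,2a)$. Comparing both laws with that of $\pi(Z)$ and using Pinsker's inequality, we see that the total variation distance has mean at most $\sqrt{2I(\pi(Z);Y_l)}$. By~\eqref{info},
\[
\frac1L\sum_{l=1}^L\E\,\Delta_{4a}(Z_l;Y_l'-Y_l'')\le\sqrt{\frac2L\log\big(2+2NM(Y_0,2a)\big)}+U(Z,N,2a).
\]
Next, average over the weights. The $L$ terms on the left become equal. On the right, use Jensen's inequality, the bound $2+2Nm(s/2,2a)\le e^H$, and Lemma~\ref{lem cover}. This gives
\[
\E\,\Delta_{4a}(Z_1;Y_1'-Y_1'')\le4\sqrt{\frac{H\lambda}s}+\frac{16Hs}t .
\]

Since $b^1$ is a $2\lambda$-weight, $Y_1'-Y_1''$ has the law of $2W_\lambda$. Given $b^1$, $Y_1'$ and $Y_1''$, the weight $\sum_{l\ne1}b^l$ of $Z_1$ has independent coordinates. They vanish on the support of $b^1$, and elsewhere they are non-zero with probability $(s-2\lambda)/(1-2\lambda)\le s$. By filling in further coordinates at random, we can extend this weight to an $s$-weight $b$ which is independent of $Y_1'-Y_1''$. Passing from $Z_1$ to $S_b$ adds an independent vector, which does not increase $\Delta_{4a}$.
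\end{proof}

We use Lemma~\ref{lem period} twice. The first application finds the subspace. It combines Ruzsa's covering argument (see~\cite[Chapter~2]{TV06}) with the halving argument from Riesz's theorem on locally compact normed spaces. In its proof, $\ell P$ denotes the $\ell$-fold sumset of $P$.

\begin{lem}\label{lem subspace}
Let $0<t\le1/2$ and $a,\gamma>0$. Assume that
\begin{align}\label{regular}
m(t/\ell,\ell a)\le(2\ell)^\gamma m(t,a)\qquad\text{for all real }\ell\ge1 .
\end{align}
Put $N=\lceil2/m(t,a)\rceil$. Then there are $\lambda=c(\gamma)t\le t$ and a subspace $E$ with $\dim E\le C(\gamma)$ such that, for a $\lambda$-weight $b$,
\[
\p\Big([W_\lambda]_E>\frac{44a}{2^p-1}\Big)\le\frac1{100},\qquad\E_b\,U(S_b,N,2a)\le\frac1{100}.
\]
\end{lem}

\begin{proof}
Take $s=\delta t$ and $\lambda=\delta^2t$, where $\delta\le1/10$. By~\eqref{regular}, the quantity $H$ of Lemma~\ref{lem period} is at most $\log8+\gamma\log(4/\delta)$. So if $\delta=\delta(\gamma)$ is small enough, Lemmas~\ref{lem cover} and~\ref{lem period} show that an $s$-weight $b$ satisfies
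\[
\E_b\,U(S_b,N,2a)+\E\,\Delta_{4a}(S_b;2W_\lambda)\le\frac1{2000}.
\]
The second assertion follows from this and~\eqref{mono}. Fix a value of $b$ for which the same bound holds without averaging over $b$, and let $Z=S_b$. Let $\mathcal A$ be a union of $N$ balls of radius $2a$ with $\p(Z\notin\mathcal A)\le1/2000$, and let
\[
P=\big\{y~\big|~\Delta_{4a}(Z;y)\le1/20\big\}.
\]
This set is symmetric and contains $0$. It is bounded because $Z$ is. By Markov's inequality, $\p(2W_\lambda\in P)\ge0.99$.

If $y\in5P$, then $\Delta_{20a}(Z;y)\le1/4$ by~\eqref{subadd}, and so $Z+y\in\mathcal A+B(20a)$ with probability at least $1/2$. But $\mathcal A+B(20a)$ contains at most $N$ points of any $44a$-separated set. Taking expectations, we conclude that every $44a$-separated subset of $5P$ has at most $2N$ points. On the other hand, if $P_0$ is a maximal $44a$-separated subset of $P$, then
\[
0.99\le|P_0|\,M(2W_\lambda,44a)\le|P_0|\,m(\lambda,44a)\le|P_0|\,(2\delta^{-2})^\gamma m(t,a),
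\]
and so $|P_0|\ge c(\gamma)N$.

Let $G\subseteq4P$ be maximal such that the points $g+y$, with $g\in G$ and $y\in P_0$, are distinct and $44a$-separated. Then $|G|\le2N/|P_0|\le C(\gamma)$, and by maximality,
\begin{align}\label{ruzsa}
4P\subseteq G+2P+B(44a).
\end{align}
Let $E=\spn\, G$ and $D=\sup_{y\in2P}[y]_E<\infty$. If $y\in2P$, then $y+y\in4P$, and~\eqref{ruzsa} gives $2^p[y]_E\le D+44a$. Therefore $D\le44a/(2^p-1)$. As $P\subseteq 2P$ and $[W_\lambda]_E\le[2W_\lambda]_E$, the first assertion follows.
\end{proof}

Condition~\eqref{regular} will be available only at a radius which may be large. The second application of Lemma~\ref{lem period} brings the radius back down.

\begin{lem}\label{lem radius}
Let $0<t\le1/2$, $a>0$, $H_0\ge1$ and $D\ge3$. Assume that $m(t,a)\ge e^{-H_0}$, and that $\p([W_s]>Da)\le1/100$ for all $s\le t$. Then, with an absolute constant $C$,
\[
\p\big([W_s]>12^{2/p}a\big)\le\frac1{100}\qquad\text{for all }s\le t\,D^{-6/p}(CH_0)^{-(6/p)\log\log D}.
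\]
\end{lem}

\begin{proof}
Let $\ell=\lceil D\rceil\le2D$ and $c=10^{-5}$. Apply Lemma~\ref{lem period} with $s=ct/(\ell H_0)$ and any $\lambda\le c^3t/(\ell^3H_0^2)$. Since $H\le4H_0$, we get $\E\,\Delta_{4a}(S_b;2W_\lambda)\le72c/\ell\le10^{-3}/\ell$. By Markov's inequality, there is a value of $b$ for which both
\[
\p\big([S_b]>Da\big)\le\frac1{10}\qquad\text{and}\qquad\E\,\Delta_{4a}(S_b;2W_\lambda)\le\frac1{500\ell}.
\]
With probability at least $0.99$, the vector $y=W_\lambda$ satisfies $\Delta_{4a}(S_b;2y)\le1/(2\ell)$. For such $y$, \eqref{subadd} gives $\Delta_{4a\ell}(S_b;2\ell y)\le1/2$. Since $\frac12+\frac2{10}<1$, there are $z',z''\in B(Da)$ with $[z'+2\ell y-z'']\le4a\ell$. Hence $\ell^p[y]\le6a\ell$, and so $[y]\le12D^{1-p}a$.

If $D>12^{2/p}$, then $12D^{1-p}\le D^{1-p/2}$. In that case we have shown that the assumptions of the lemma still hold when $D$ is replaced by $D^{1-p/2}$ and $t$ by $t/(D^3(CH_0)^2)$. Repeat this step until $D\le12^{2/p}$. At most $(3/p)\log\log D$ steps are needed, and the product of the successive values of $D$ is at most $D^{2/p}$.
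\end{proof}

It remains to pass from the sums to the individual vectors. Write $\|Z\|_{L_q}=(\E\|Z\|^q)^{1/q}$. For $q\ge1$, its $p$-th power is subadditive. Every $c\in[-1,1]$ can be written as $\sum_{i\ge1}\pm2^{-i}$, and changing the signs of the $x_j$ does not change the law of $\sum_j\sigma_jx_j$. This gives the contraction principle
\begin{align}\label{contraction}
\Big\|\sum_jc_j\sigma_jx_j\Big\|_{L_q}\le C(p)\max_j|c_j|\,\Big\|\sum_j\sigma_jx_j\Big\|_{L_q}.
\end{align}
Both~\eqref{contraction} and the next lemma, which is the classical argument of L\'evy and Hoffmann-J\o rgensen, hold equally in a quotient $\R^d/E$ equipped with $[\cdot]_E$.

\begin{lem}\label{lem moments}
Let $0<t\le1$ and $D>0$, and assume that $\p([W_t(x)]>D)\le1/100$. Then the set $J=\{j~|~[x_j]\le2D\}$ has at least $n-1/t$ elements, and for $1\le q<\infty$,
\[
\Big\|\sum_{j\in J}\zeta_j^tx_j\Big\|_{L_q}\le C(p,q,C_\eta)\,D^{1/p}.
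\]
\end{lem}

\begin{proof}
Order the indices so that those in $J$ come first. Let $\xi_j=\sigma_jb_jx_j$ be the terms of $W_t$, and let $Z_j$ be its partial sums. For every $y$ we have $[y]\le[2y]\le[W_t]+[2y-W_t]$. If $y=Z_j$ or $y=\xi_j$, then $2y-W_t$ is obtained from $W_t$ by reversing the signs of the terms which are not in $y$. Decomposing according to the first $j$ at which $[y]>2D$, we get
\[
\p\big(\max_j[Z_j]>2D\big)\le\frac1{50},\qquad\p\big(\max_j[\xi_j]>2D\big)\le\frac1{50}.
\]
Non-zero weights are at least $1$, so the second bound gives $(1-t)^{n-|J|}\ge49/50$. Hence $n-|J|\le1/t$.

Let $f(u)=\p(\max_{j\in J}[Z_j]>u)$, and note that $[\xi_j]\le2C_\eta D$ for $j\in J$. After the first time that $[Z_j]$ exceeds $u$, the later partial sums move away from $Z_j$ by more than $4D$ with probability at most $1/50$. Thus $f(u+2C_\eta D+4D)\le f(u)/50$ for $u\ge0$. It follows that $\|\sum_{j\in J}\xi_j\|_{L_q}\le CD^{1/p}$. Finally, condition on $b$ and apply~\eqref{contraction} to replace the non-zero weights by $1$.
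\end{proof}

The last lemma is our substitute for a bounded projection onto $E$. It is a mean square version of the fact, due to Kalton and Roberts~\cite{KR83}, that a nearly additive set function is close to an additive one.

\begin{lem}\label{lem linear}
Let $E$ be a subspace and $0<t\le1$. Assume that the distance in $\|\cdot\|$ from $\sum_{j\in J}\zeta_j^tx_j$ to $E$ has second moment at most $D^2$. Then there are $u_j\in E$ such that
\[
\Big\|\sum_{j\in J}\zeta_j^t(x_j-u_j)\Big\|_{L_2}\le C(\dim E,p)\,D .
\]
\end{lem}

\begin{proof}
For $z\in\{-1,0,1\}^J$, let $g(z)$ be a point of $E$ nearest to $\sum_jz_jx_j$, chosen so that $g$ is odd. Put $h(z)=\sum_jz_jx_j-g(z)$. Let $\zeta=(\zeta_j^t)_{j\in J}$, and for $I\subseteq J$, let $\zeta_I$ be obtained by erasing the coordinates outside $I$. By~\eqref{contraction} in the quotient, $\|h(\zeta_I)\|_{L_2}\le C(p)D$. Now
\[
g(\zeta)-g(\zeta_I)-g(\zeta_{J\setminus I})=h(\zeta_I)+h(\zeta_{J\setminus I})-h(\zeta).
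\]
The left side lies in $E$, so its second moment in the Euclidean norm~\eqref{John} is at most $CD^2$.

Let $g(\zeta)=\sum_{S\subseteq J}g_S$ be the orthogonal (Hoeffding) decomposition. If $S$ meets both $I$ and $J\setminus I$, then neither $g(\zeta_I)$ nor $g(\zeta_{J\setminus I})$ has a component indexed by $S$. So the sum of $\E|g_S|_2^2$ over such $S$ is at most $CD^2$. For a uniformly random $I$, each $S$ with $|S|\ge2$ has this property with probability at least $1/2$. Therefore $\sum_{|S|\ge2}\E|g_S|_2^2\le2CD^2$. Since $g$ is odd, $g_\emptyset=0$ and $g_{\{j\}}=\zeta_j^tu_j$ for some $u_j\in E$. The lemma follows, because $\sum_j\zeta_j^t(x_j-u_j)=h(\zeta)+\sum_{|S|\ge2}g_S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop red}]
\emph{Choice of the scale.} Choose $\theta\in\{1,2,4,\dots\}$ which maximises $\theta^{-\gamma}m_v(1/(2\theta),\theta)$, and put $t=1/(2\theta)$. By~\eqref{start},
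\begin{align}\label{gain}
1\ge m_v(t,\theta)\ge\theta^\gamma\rho ,
\end{align}
and so $\theta\le k^{A/\gamma}\le k^{p\eps/16}$. Rounding $\ell$ up to a power of $2$ and using maximality, we see that~\eqref{regular} holds with $a=\theta$. Let $\lambda$, $E$ and $N$ be given by Lemma~\ref{lem subspace}.

\emph{The decomposition.} Apply Lemma~\ref{lem moments} in $\R^d/E$, and then Lemma~\ref{lem linear}. We obtain a set $J_1$ of at least $n-1/\lambda$ indices and decompositions $v_j=u_j+w_j$, with $u_j\in E$ for $j\in J_1$, such that $\|\sum_{j\in J_1}\zeta_j^\lambda w_j\|_{L_2}\le C\theta^{1/p}$. Put $u_j=w_j=0$ for $j\notin J_1$, and let $v'=u+w$. By~\eqref{contraction} and Markov's inequality, there is a constant $C_1\ge9$ such that
\begin{align}\label{w small}
\p\big([W_s(w)]>C_1\theta\big)\le\frac1{100}\qquad\text{for all }s\le\lambda .
\end{align}

\emph{Concentration of the $u_j$.} For each fixed $b$, we have $S_b(u)=S_b(v')-S_b(w)$, and hence
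\[
N\,M\big(S_b(u),(C_1+2)\theta\big)\ge1-U\big(S_b(v'),N,2\theta\big)-\p\big([S_b(w)]>C_1\theta\big).
\]
By~\eqref{mono}, the inequality remains true with $v$ in place of $v'$. Averaging over a $\lambda$-weight and using Lemma~\ref{lem subspace}, \eqref{w small} and~\eqref{gain}, we get
\begin{align}\label{u conc}
m_u\big(\lambda,(C_1+2)\theta\big)\ge\frac{0.98}N\ge\frac{m_v(t,\theta)}4\ge\frac{\theta^\gamma\rho}4 .
\end{align}

\emph{Size of the $w_j$.} Let $t_1=\lambda/(\log k)^2$ and $N_1=\lceil2/\rho\rceil$, and let $b$ be a $t_1$-weight. By~\eqref{start}, \eqref{mono} and Lemma~\ref{lem cover}, for large $k$,
\[
\E_b\,U\big(S_b(v'),N_1,2\big)\le32\,t_1\log\frac1\rho\le\frac1{100}.
\]
Suppose that $S_b(v')\in y+B(2)$ and $[S_b(w)]\le C_1\theta$. Then $S_b(u)$ lies in $E\cap(y+B(C_1\theta+2))$. By~\eqref{John}, this set is covered by $C\theta^{(\dim E)/p}$ balls of radius $1$. So $S_b(w)$ lies in one of the same number of balls of radius $3$, which depend only on $y$. Arguing as for~\eqref{u conc}, we find
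\[
m_w(t_1,3)\ge\frac{0.98}{CN_1\theta^{(\dim E)/p}}\ge k^{-C}.
\]
Together with~\eqref{w small}, this allows us to apply Lemma~\ref{lem radius} to $w$, with $a=3$, $D=C_1\theta/3$ and $H_0=C\log k$. Its conclusion holds for all
\[
s\le\theta^{-1-6/p}\exp\big(-C(\log\log k)^2\big).
\]
Since $\theta^{1+6/p}\le k^{7\eps/16}$, this includes $s=k^{-\eps}$ when $k$ is large. Lemma~\ref{lem moments} now gives a set $J_2$ of at least $n-k^\eps$ indices on which $[w_j]\le6\cdot12^{2/p}$, and such that $\|\sum_{j\in J_2}\zeta_j^sw_j\|_{L_q}\le C(p,q,C_\eta)$.

Let $J=J_1\cap J_2$. For large $k$ we have $1/\lambda\le k^\eps$, so $|J|\ge n-2k^\eps$. Part~\ref{red 1} follows from~\eqref{contraction} and~\eqref{AR}, and Part~\ref{red 2} from~\eqref{u conc}, \eqref{mono} and~\eqref{AR}.
\end{proof}

\section{Proofs of Theorems~\ref{thm sub}--\ref{thm fixed}}\label{sec proof gap}

We need a Euclidean inverse theorem in which the scale of the approximation can be chosen freely. As in~\cite{NV11,FGG15}, the arithmetic input is the long range inverse theorem. Here $hF$ denotes the $h$-fold sumset of a finite set $F$.

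\begin{thm}[{\cite[Theorem~3.2]{NV11}}]\label{thm NV}
Let $F$ be a finite subset of a torsion-free abelian group with $0\in F$. Suppose that $|hF|\le h^{\gamma_0}|F|$ for some integer $h\ge2$ and some $\gamma_0>0$. Then $F$ is contained in a proper GAP of rank $r\le C(\gamma_0)$ and cardinality at most $C(\gamma_0)h^{-r}|hF|$.
\end{thm}

We also use the following standard consequence of the geometry of numbers.

\begin{lem}\label{lem proper}
Let $\Lambda\subseteq\R^r$ be a lattice of full rank, $\mathcal B\subseteq\R^r$ a symmetric convex body, and $\phi:\R^r\to\R^d$ a linear map. Then there is a proper GAP $Q$ of rank at most $r$ such that
\[
\phi(\Lambda\cap\mathcal B)\subseteq Q\subseteq\phi\big(\Lambda\cap C(r)\mathcal B\big).
\]
\end{lem}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. By the theorems of John and Mahler (see~\cite[Chapter~3]{TV06}), $\Lambda$ has a basis $z_1,\dots,z_r$ such that $|x_i|\,\|z_i\|_{\mathcal B}\le C_1\|\sum_jx_jz_j\|_{\mathcal B}$ for all $i$ and all real $x_j$, where $C_1=C_1(r)$. Let $P$ be the set of integer combinations with $|x_i|\le C_1/\|z_i\|_{\mathcal B}$. Then $\Lambda\cap\mathcal B\subseteq P\subseteq rC_1\mathcal B$. If $\phi$ is injective on $P$, take $Q=\phi(P)$.

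Otherwise $\ker\phi$ contains a non-zero $z\in\Lambda\cap2rC_1\mathcal B$. Apply the induction hypothesis to the images of $\Lambda$ and $\mathcal B$ in $\R^r/\R z$. This suffices: if $y\in\Lambda$ and $y-cz\in t\mathcal B$ for some real $c$, then $y-\lfloor c\rfloor z$ lies in $\Lambda\cap(t+2rC_1)\mathcal B$ and has the same image under $\phi$ as $y$.
\end{proof}

\begin{prop}\label{prop euclid}
For $A>0$ and $d\ge1$ there is $C=C(A,d,C_\eta)$ with the following property. Let $u_1,\dots,u_n\in\R^d$, $0<\lambda\le1$ and $h=\sqrt{\lambda k}\ge C$. Assume that a $\lambda$-weight $b$ satisfies
\[
\E_b\,\rho_1^{B_2^d}\Big(\sum_j\sigma_jb_ju_j\Big)\ge\mu\ge h^{-A}.
\]
Then for every $\tau\in[1,h]$ there is a proper GAP $Q$ of rank $r\le C$ such that
\[
|Q|\le C\mu^{-1}h^{-r}\tau^{\min\{r,d\}},\qquad Q\subseteq C\Big(\frac1\tau+\max_j|u_j|_2\Big)B_2^d ,
\]
and all but at most $k$ of the $u_j$ are within Euclidean distance $C/\tau$ of $Q$.
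\end{prop}

\begin{proof}
The first half of the proof is the argument of Nguyen and Vu~\cite{NV11}, based on the level sets of Hal\'asz~\cite{Hal77}, with a finer discretisation. The second half makes the resulting progression coarser.

\emph{A progression at scale $1/h$.} Esseen's inequality~\cite{Ess66} gives $\rho_1^{B_2^d}(Z)\le C(d)\int_{B_2^d}|\E e^{\pi i\langle\xi,Z\rangle}|\,d\xi$. Since $|\cos\pi y|\le1-2\|y\|_\T^2$, we obtain, with $\alpha$ distributed according to $\nu$,
\[
\mu\le C\int_{B_2^d}\exp\big(-2\,\E\,\psi(\alpha\xi)\big)\,d\xi,\qquad\text{where }\psi(\xi)=\lambda\sum_j\|\langle\xi,u_j\rangle\|_\T^2 .
\]
By Jensen's inequality and a change of variables, $\int_{C_\eta B_2^d}e^{-2\psi}\ge c\mu$. Let $\Omega_l=\{\xi\in C_\eta B_2^d~|~\psi(\xi)\le l\}$. The last integral is at most $\sum_{l\ge1}e^{2-2l}\vol(\Omega_l)$, so $\vol(\Omega_l)\ge c\mu e^l$ for some integer $l\ge1$. In particular, $l\le C\log h$. Write $\Omega=\Omega_l$, and define
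\[
f(x)=\Big(\frac1{\vol(\Omega)}\int_\Omega\|\langle\xi,x\rangle\|_\T^2\,d\xi\Big)^{1/2}.
\]
This function is subadditive, and $f(x)\le C_\eta|x|_2$. If $f(x)\le1/10$, then $\int_\Omega\cos(2\pi\langle\xi,x\rangle)\,d\xi\ge\vol(\Omega)/2$. Hence, by Plancherel's theorem,
\begin{align}\label{dual}
\vol\{f\le1/10\}\le\frac4{\vol(\Omega)}\le C\mu^{-1}e^{-l}.
\end{align}
Since $\lambda\sum_jf(u_j)^2\le l$, all but at most $k$ indices satisfy $f(u_j)\le\sqrt l/h$. Call these indices good.

Consider the lattice $(h\sqrt d)^{-1}\Z^d$. Let $F$ consist of $0$, the vectors $e_i/(h\sqrt d)$, and a lattice point nearest to $u_j$ for each good $j$. On $F$ we have $f\le2C_\eta\sqrt l/h$. Let $h_1=\lfloor h/(40C_\eta\sqrt l)\rfloor$, which is at least $\sqrt h$ as $h$ is large. Then $f\le1/20$ on $h_1F$, and $f\le1/10$ on the cubes of side $1/(h\sqrt d)$ centred at its points. By~\eqref{dual},
\[
|h_1F|\le Ch^d\mu^{-1}e^{-l}\le h_1^{C}.
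\]
Theorem~\ref{thm NV} gives a proper GAP $Q_0\supseteq F$ of rank $r_0\le C$, with
\begin{align}\label{Q0}
|Q_0|\le Ch^{d-r_0}\mu^{-1}l^{r_0/2}e^{-l}\le Ch^{d-r_0}\mu^{-1}.
\end{align}

\emph{Passing to scale $1/\tau$.} Write $Q_0=\phi(\Lambda\cap[-1,1]^{r_0})$, where $\Lambda=\prod_iL_i^{-1}\Z$ and $\phi:\R^{r_0}\to\R^d$ is linear. Then $\det\Lambda\ge1/|Q_0|$. Choose $y_1,\dots,y_d\in\Lambda\cap[-1,1]^{r_0}$ with $\phi(y_i)=e_i/(h\sqrt d)$, and let $G$ be their span. The restriction $\phi|_G$ is an isomorphism onto $\R^d$, and its inverse has norm at most $Ch$. Let $s_1,\dots,s_d\ge c/h$ be the singular values of $\phi|_G$, and let $g_1,\dots,g_d$ be a corresponding orthonormal basis of $G$.

The $y_i$ generate a sublattice of $\Lambda\cap G$ of determinant $(h\sqrt d)^{-d}/\prod_is_i$. So the orthogonal projection $\Lambda'$ of $\Lambda$ onto $G^\perp$ is a lattice of rank $r_0-d$, and
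\[
\det\Lambda'=\frac{\det\Lambda}{\det(\Lambda\cap G)}\ge\frac{h^d\prod_is_i}{|Q_0|}.
\]
Let $I=\{i~|~s_i>1/\tau\}$, and define
\[
\Lambda''=\Lambda'\oplus\bigoplus_{i\in I}\frac1{\tau s_i}\,\Z g_i .
\]
This lattice has rank $r_1=r_0-d+|I|$, so that $|I|\le\min\{r_1,d\}$. Using $s_i\ge c/h$ for $i\notin I$, and then~\eqref{Q0}, we get
\begin{align}\label{det}
\frac1{\det\Lambda''}\le C|Q_0|\Big(\frac\tau h\Big)^{|I|}\le C\mu^{-1}h^{-r_1}\tau^{\min\{r_1,d\}}.
\end{align}
Moreover, $\Lambda''$ is generated by vectors of length at most $1$, so its Voronoi cell has bounded diameter. Therefore a ball of bounded radius contains at most $C/\det\Lambda''$ of its points.

Let $z\in\Lambda\cap[-1,1]^{r_0}$, and write $z=z'+\sum_ix_ig_i$ with $z'\in\Lambda'$ and $|x_i|\le\sqrt{r_0}$. Replace $x_i$ by $0$ if $i\notin I$, and by the nearest multiple of $1/(\tau s_i)$ if $i\in I$. This produces $z''\in\Lambda''$ with $|z''|_2\le C$ and $|\phi(z-z'')|_2\le C/\tau$. For each good $j$, the vector $u_j$ is within $1/h\le1/\tau$ of $Q_0$. It is therefore within $C/\tau$ of $\phi(\Lambda''\cap\mathcal B)$, where
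\[
\mathcal B=\Big\{z\in\spn\,\Lambda''~\Big|~|z|_2\le C,\ |\phi(z)|_2\le\max_j|u_j|_2+\frac C\tau\Big\}.
\]
Let $Q$ be given by Lemma~\ref{lem proper} for $\Lambda''$ and $\mathcal B$. Its rank $r$ is at most $r_1$, and its cardinality is at most $C/\det\Lambda''$. Since $\tau\le h$, the right side of~\eqref{det} does not decrease when $r_1$ is replaced by $r$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm fixed}]
Assume that $R=1/2$, and give $\R^d$ the Euclidean norm~\eqref{John}. By~\eqref{start}, Proposition~\ref{prop euclid} applies to the vectors $v_j/C(d,p)$, with $\lambda=1/2$ and $\mu=\rho$, and with $2A+1$ in place of $A$. Take $\tau=\max\{1,1/(2\beta)\}$.
\end{proof}

Combining the two propositions gives the following, from which the remaining theorems are easily read off.

\begin{lem}\label{lem combine}
In the setting of Proposition~\ref{prop red}, with $C$ enlarged if necessary, let $k^{-1/2+\eps}\le\beta\le1$. Then there is a proper GAP $Q$ of rank $r\le2A/\eps+1$ such that
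\[
|Q|\le\frac C{\rho\,(\beta\sqrt k)^r},\qquad\max_{x\in Q}\|x\|_K\le C\big(R+\max_j\|v_j\|_K\big),
\]
and $\dist_K(u_j,Q)\le C_0\beta R$ for all but at most $k/4$ indices $j\in J$.
\end{lem}

\begin{proof}
If $E=\{0\}$, take $Q=\{0\}$. Otherwise, give $E$ the Euclidean norm~\eqref{John}. A translate of $C\theta^{1/p}RK$ meets $E$ in a set of Euclidean diameter at most $R_1=C_1\theta^{1/p}R$, for some constant $C_1\ge1$. We apply Proposition~\ref{prop euclid} in $E$ to the vectors $u_j/R_1$, $j\in J$, with $k/4$ in place of $k$, and with
\[
\mu=\frac{\theta^\gamma\rho}4,\qquad h=\sqrt{\frac{\lambda k}4},\qquad\tau=\frac{C_2R_1}{\beta R}.
\]
For large $k$ we have $h\ge k^{1/4}$ and $\mu\ge h^{-4A-1}$, and $C_2\ge1$ is the constant of that proposition for the exponent $4A+1$. The value of $\tau$ is admissible, since $\theta^{2/p}\le k^{\eps/8}$ and so
\begin{align}\label{ratio}
\frac h\tau\ge c\,\beta\sqrt k\;\theta^{-2/p}\ge k^{\eps/2}.
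\end{align}
After dilating by $R_1$, we obtain a proper GAP $Q$ which is within Euclidean distance $\beta R$ of all but $k/4$ of the $u_j$. Its elements obey the required bound, because $\|u_j\|_K\le C_K(\|v_j\|_K+C_0R)$. Finally,
\[
1\le|Q|\le C\theta^{-\gamma}\rho^{-1}(\tau/h)^r .
\]
By~\eqref{ratio} this gives $k^{r\eps/2}\le Ck^A$, so that $r\le2A/\eps+1$ for large $k$. In particular $2r/p\le\gamma$. Using~\eqref{ratio} once more,
\[
|Q|\le C\theta^{2r/p-\gamma}\rho^{-1}(\beta\sqrt k)^{-r}\le C\rho^{-1}(\beta\sqrt k)^{-r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm gap}]
Apply Proposition~\ref{prop red} and Lemma~\ref{lem combine} with $\eps=1/2$ and $\beta=1$. Since $\|v_j-u_j\|_K\le C_0R$ on $J$, the approximation holds outside a set of at most $2\sqrt k+k/4\le k$ indices. Only the rank remains to be bounded. From $|Q|\ge1$ we get $k^{r/2-A}\le C$, which is impossible for large $k$ if $r\ge\lfloor2A\rfloor+1$.
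\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm cotype}]
Apply Proposition~\ref{prop red} and Lemma~\ref{lem combine} with the given $\eps$ and $\beta$. Condition on the set of $j$ for which $\zeta_j^s\ne0$ in~\eqref{moment}, and use the cotype inequality. This gives
\[
k^{-\eps}\sum_{j\in J}\|w_j\|_K^q\le CR^q .
\]
Hence all but $k/2$ indices $j\in J$ satisfy $\|w_j\|_K\le Ck^{(\eps-1)/q}R\le C\beta R$. The total number of exceptions is at most $2k^\eps+k/4+k/2\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm sub}]
Let $C_1\ge1$ be the constant of Theorem~\ref{thm gap} for $A=(\ell+1)/2$, and take $C>\max\{C_1,C_1^A\}$. Since a probability is at most $1$, the assumption forces $k\ge C_1$, and so Theorem~\ref{thm gap} applies. The resulting GAP satisfies $1\le|Q|\le(C_1/C)\,k^{(\ell+1-r)/2}$. Thus $r\le\ell$, and we take $E=\spn\,Q$.
\end{proof}

\begin{thebibliography}{BDKY15}

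\bibitem[BDKY15]{BDKY15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma and A.~Yadin, \emph{Disorder, entropy and harmonic functions}, Ann. Probab. \textbf{43} (2015).

\bibitem[CS10]{CS10} E.~Croot and O.~Sisask, \emph{A probabilistic technique for finding almost-periods of convolutions}, Geom. Funct. Anal. \textbf{20} (2010).

\bibitem[Erd45]{Erd45} P.~Erd\H os, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. \textbf{51} (1945).

\bibitem[Ess66]{Ess66} C.~G.~Esseen, \emph{On the Kolmogorov-Rogozin inequality for the concentration function}, Z. Wahrsch. Verw. Gebiete \textbf{5} (1966).

\bibitem[FGG14]{FGG14} O.~Friedland, O.~Giladi and O.~Gu\'edon, \emph{Small ball estimates for quasi-norms}, arXiv:1410.0780.

\bibitem[FGG15]{FGG15} O.~Friedland, O.~Giladi and O.~Gu\'edon, \emph{Inverse Littlewood-Offord problems for quasi-norms}, arXiv:1510.03937.

\bibitem[GZ23]{GZ23} F.~G\"otze and A.~Yu.~Zaitsev, \emph{Improved applications of Arak's inequalities to the Littlewood-Offord problem}, arXiv:2304.02268.

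\bibitem[Hal77]{Hal77} G.~Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. \textbf{8} (1977).

\bibitem[KPR84]{KPR84} N.~J.~Kalton, N.~T.~Peck and J.~W.~Roberts, \emph{An $F$-space sampler}, Cambridge University Press, 1984.

\bibitem[KR83]{KR83} N.~J.~Kalton and J.~W.~Roberts, \emph{Uniformly exhaustive submeasures and nearly additive set functions}, Trans. Amer. Math. Soc. \textbf{278} (1983).

\bibitem[Kle70]{Kle70} D.~J.~Kleitman, \emph{On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors}, Adv. Math. \textbf{5} (1970).

\bibitem[NV11]{NV11} H.~Nguyen and V.~Vu, \emph{Optimal inverse Littlewood-Offord theorems}, Adv. Math. \textbf{226} (2011); arXiv:1004.3967.

\bibitem[Tao15]{Tao15} T.~Tao, \emph{Inverse theorems for sets and measures of polynomial growth}, arXiv:1507.01276.

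\bibitem[TV06]{TV06} T.~Tao and V.~Vu, \emph{Additive combinatorics}, Cambridge University Press, 2006.

\bibitem[TV09]{TV09} T.~Tao and V.~Vu, \emph{Inverse Littlewood-Offord theorems and the condition number of random discrete matrices}, Ann. of Math. \textbf{169} (2009).

\bibitem[TV12]{TV12} T.~Tao and V.~Vu, \emph{The Littlewood-Offord problem in high dimensions and a conjecture of Frankl and F\"uredi}, Combinatorica \textbf{32} (2012).

\end{thebibliography}

\end{document}
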